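# Pessimism needs depth: the limits of ensembles against over-optimization when the data distribution is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to fight over-optimization in preference learning is to train several models independently and trust only what they agree on. This requires no knowledge of the data-generating distribution $\pi_{\rm data}$. We prove that it cannot work for general model classes, whatever the training losses and the aggregation rule. To match $\pi_{\rm data}$ itself within $\varepsilon$, an independent ensemble over a class $\mathcal R$ can need $|\mathcal R|^{1-O(\varepsilon)}$ members. Under weak regularization, independent ensembles fail even against the exact optimal policy, with concentrability at most 12.

The resource that matters is *depth*, the number of models trained jointly or in sequence. For KL coefficient $\beta$, the optimal depth is $\widetilde\Theta(1/(\beta(\beta+\varepsilon)))$ from preferences and $\widetilde\Theta(1/\beta)$ from ratings. Depth one suffices when $\pi_{\rm data}$ is known. The lower bounds allow exponentially many parallel training runs and follow from a dimension-free inequality that applies to every training objective.

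## 1 Introduction

Direct Preference Optimization (DPO) [1] is prone to *over-optimization*: the trained policy drifts toward responses on which the data give no evidence. The accepted certificate against this failure is a *single-policy concentrability* bound. It says that the output competes with every policy that the data cover.

For general classes, two single-run methods have such a bound. $\chi^2$PO [2] needs the probabilities of $\pi_{\rm data}$, which are unavailable when responses come from people or proprietary models. DPO+SFT [3] needs a convex class.

Barla, Nevali, Viano and Cevher [4] proposed a third route, PEPO. It trains DPO-style models on disjoint shards, with no communication between them, and samples from their normalized minimum. Their analysis is tabular. They single out as the main open problem a DPO-like method for general classes with unknown $\pi_{\rm data}$.

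> **Question.** Can some choice of training losses and aggregation rule avoid over-optimization for general classes when $\pi_{\rm data}$ is unknown? If the models must be trained in response to one another, how much interaction is needed?

**Theoretical contribution.** For independently trained models the answer is no. Our lower bounds let each training run return the exact minimizer of an *arbitrary* function of the model. They therefore cover sharding, bootstrapping, margins, random labels, SFT terms, on-policy penalties and any link function. They also extend to diversity penalties that couple several members. If $k$ models are trained jointly in each of $T$ rounds, the product $kT$ must be large, even with exponentially many parallel runs per round.

**Algorithmic contribution.** A chain of DPO-like runs, each trained against the generations of its predecessors, matches the depth lower bound. The match is up to a constant when $\varepsilon\ge\beta$ and up to one logarithm otherwise.

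**Paper Organization.** Section 2 defines the model. Section 3 states the lower bounds and outlines their proofs. Section 4 gives the algorithm. Full proofs are in the appendices.

## 2 Preliminaries

The prompt space $\mathcal X$ and response space $\mathcal A$ are finite. Prompts have law $\nu_0$, the reference policy $\pi_{\rm ref}$ has full support, and $\beta\in(0,1]$. We write $\langle\pi,f\rangle=\sum_{x,a}\nu_0(x)\pi(a|x)f(x,a)$ and average KL divergences between policies over $\nu_0$. The true reward $r^\star$ lies in a finite class $\mathcal R\subset[0,1]^{\mathcal X\times\mathcal A}$. The objective is
$$J_\beta(\pi)=\langle\pi,r^\star\rangle-\beta\,\mathrm{KL}(\pi,\pi_{\rm ref}).$$

**Definition 2.1 (Bradley–Terry data).** The dataset $\mathcal D=\{(X_n,A_n^+,A_n^-)\}_{n=1}^N$ is i.i.d. To draw a triple, sample $x\sim\nu_0$ and two independent responses $a,b\sim\pi_{\rm data}(\cdot|x)$. Declare $a$ the winner with probability $\sigma(r^\star(x,a)-r^\star(x,b))$, where $\sigma$ is the sigmoid.

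We also consider *ratings*. There each sample is a prompt, one response from $\pi_{\rm data}$, and a Bernoulli label with mean $r^\star(x,a)$.

**Direct Preference Optimization.** A function $r$ defines the policy $\pi_r\propto\pi_{\rm ref}e^{r/\beta}$, and $\pi^\star=\pi_{r^\star}$ maximizes $J_\beta$. Put $f_r=\beta\log(\pi_r/\pi_{\rm ref})$. This differs from $r$ by a function of the prompt, and $|f_r|\le1$ for $r\in\mathcal R$. DPO minimizes
$$\mathcal L(r)=-\sum_n\log\sigma\big(f_r(X_n,A_n^+)-f_r(X_n,A_n^-)\big).$$

**Concentrability.** Let $C^\pi=\langle\pi,\pi/\pi_{\rm data}\rangle$ and $C^\pi_\infty=\max_{x,a}\pi(a|x)/\pi_{\rm data}(a|x)$. Then $1\le C^\pi\le C^\pi_\infty$. As in [2–4], the goal is to bound $J_\beta(\pi)-J_\beta(\pi_{\rm out})$ for every comparator $\pi$ in terms of $C^\pi$, the class complexity and $N$.

**Definition 2.2 (Training procedures).** A *job of size $k$* is a strict total order on $k$-tuples of functions $\mathcal X\times\mathcal A\to[0,1]$. Its *answer* is the first element of $\mathcal R^k$ in that order.

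A *$(T,L,k)$-procedure* knows $\mathcal X,\mathcal A,\nu_0,\pi_{\rm ref},\beta,\mathcal D$ and a bound on $|\mathcal R|$. It accesses $\mathcal R$ only through jobs. In each of $T$ rounds it submits at most $L$ jobs of size $k$. These may depend in any way on its knowledge, a random seed and the answers from earlier rounds. It then outputs an arbitrary policy $\pi_{\rm out}$. Its *width* is $L$ and its *depth* is $D=kT$.

Any loss with any tie-breaking order is a job. A job sees the whole function $r$, so it also sees any policy parameterized by $r$. Thus DPO, $\chi^2$PO and DPO+SFT are $(1,1,1)$-procedures. PEPO is a $(1,L,1)$-procedure, as is a reward ensemble [5] followed by unrestricted policy optimization. Training $k$ adapters with a coupling penalty is a $(1,1,k)$-procedure.

An objective with its own inner optimization over $\mathcal R$, such as the maximin programs of [3, 6], is not a single job. Our results bound the depth needed to implement such a program.

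## 3 The limits of ensembles

### 3.1 Main results

Fix any $T,L,k,N\ge1$, and put $D=kT$ and $\ell=\log(64LD^2)$. The first theorem uses the best-covered comparator, $\pi_{\rm data}$, whose concentrability is 1.

**Theorem 3.1.** *For every $(T,L,k)$-procedure, each statement below holds on some instance with probability at least $1/2$.*

**(a) Preferences.** *If $16\beta\le\varepsilon\le\frac1{16}$ and $D\le\frac1{2048\beta\varepsilon}$, then*
$$J_\beta(\pi_{\rm data})-J_\beta(\pi_{\rm out})\ge\varepsilon,\qquad\text{with }\log|\mathcal R|\le16D^2\ell .$$

**(b) Independent ensembles.** *If $T=k=1$ and $32\beta\le\varepsilon\le\frac1{16}$, the same gap occurs with*
$$|\mathcal R|\le6\ell\,(64L)^{(1+32\varepsilon)^2}.$$

**(c) Ratings.** *Suppose the procedure is also told the exact value of $r^\star$ on every response in $\mathcal D$. If $D\le\frac1{512\beta}$, the gap is at least $\frac18$, with $\log|\mathcal R|\le32D^2\ell\log(16N)$.*

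In (a) and (b) the class size does not depend on $N$, so more data do not help. Part (b) says that an independent ensemble needs $L\ge|\mathcal R|^{1-O(\varepsilon)}$, up to a logarithm. This is nearly the cost of listing the class, which $O(|\mathcal R|\log|\mathcal R|)$ random orders achieve.

One might hope that the obstacle disappears if the data cover the exact maximizer $\pi^\star$ and we compete only with it. Under weak regularization it remains.

**Theorem 3.2.** *Let $k=1$ and $\lambda=\log\big(128N(T+1)2^T\big)$, and suppose $\beta\le1/(8\lambda\sqrt N)$. For every $(T,L,1)$-procedure there is an instance with*
$$C^{\pi^\star}_\infty\le6(T+1),\qquad\log|\mathcal R|\le2^{10}\lambda^2T^2\ell,$$
*on which $J_\beta(\pi^\star)-J_\beta(\pi_{\rm out})\ge\frac1{10}$ with probability at least $1/2$.*

Both proofs have three steps.

**Step 1: Every objective prefers the larger herd.** Call a law on $\mathbb R^n$ *$\rho$-regular* if it is the image of a standard Gaussian under a $\rho$-Lipschitz map. A *herd* of size $M$ with random center $c$ is the set $\{c+\xi_1,\dots,c+\xi_M\}$, where the $\xi_i$ are i.i.d. standard Gaussian vectors independent of $c$. Members of a herd share the errors of its center.

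**Lemma 3.3 (Herding).** *Let $\delta\in(0,\frac12)$ and $\ell=\log(4/\delta)$, and define*
$$G(M)=\Big\lceil5\ell\exp\Big(\big(\sqrt{\log M+\ell}+2\rho\sqrt\ell\big)^2\Big)\Big\rceil .$$
*Let $H,H'$ be arbitrarily coupled herds of sizes $M$ and $M'\ge G(M)$, whose centers have the same $\rho$-regular law. Let $F$ be a measurable function of finite sets that takes finitely many values and is nondecreasing under inclusion. Then*
$$\mathbb P\big(F(H)>F(H')\big)\le2\delta .$$

The bound does not involve the dimension $n$, and $F$ needs no smoothness.

**Step 2: One unit of depth reveals one herd.** Set $\delta=1/(16LD^2)$, so that the two definitions of $\ell$ agree. Take herds $H_1,\dots,H_{D+1}$ in $\mathbb R^{\mathcal X\times\mathcal A}$ with centers $c_t$ and sizes
$$M_{D+1}=1,\qquad M_t=G(M_{t+1}).$$
All noise vectors are independent of each other, of the centers and of the dataset.

Round every coordinate by a fixed measurable map $R:\mathbb R\to[0,1]$ with finitely many values. Let $\mathcal R_t=R(H_t)$ and $\mathcal R=\bigcup_t\mathcal R_t$. The true reward is the single element of $\mathcal R_{D+1}$.

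The *truncated run* uses the same data and seed as the real run, but answers the jobs of round $j$ over $\mathcal R_1\cup\dots\cup\mathcal R_{jk}$. It never uses the last herd.

**Lemma 3.4.** *If $\rho\ge1$, then $\log|\mathcal R|\le16\rho^2D^2\ell$. For any $\rho$, assume one of the following.*

1. *Given some random variable that determines $\mathcal D$, and is independent of the noise and seed, the centers are i.i.d. with a $\rho$-regular law.*
2. *We have $k=1$, and for each $t$, given $\mathcal D$ and $c_1,\dots,c_{t-1}$, the centers $c_t,\dots,c_{D+1}$ all have the same $\rho$-regular law.*

*Then the real and truncated runs differ with probability at most $\frac18$. In case 1, add the probability that two of the sets $\mathcal R_t$ intersect.*

**Step 3: The revealed herds are not enough.** For Theorem 3.1, each center carries a weak hint about the response that $\pi_{\rm data}$ gives to each prompt. Fano's inequality shows that $D$ hints do not locate it. For Theorem 3.2, each herd exposes flaws that all earlier herds missed. The optimal policy of the last herd is covered, yet the unrevealed herds have identical conditional laws at every stage.

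### 3.2 Detailed comparison with PEPO, $\chi^2$PO and DPO+SFT

The $N^{-1/2}$ bound stated for tabular PEPO is uniform in $\beta$. Apply Theorem 3.2 with $T=1$, $L=\mathrm{poly}(N)$ and $\beta=1/(8\lambda\sqrt N)$. Then $C^{\pi^\star}_\infty\le12$ and $\log|\mathcal R|=O(\log^3N)$, but the suboptimality is at least $1/10$. So no independent ensemble of polynomial size satisfies a bound of the form
$$\mathrm{poly}\big(C^{\pi^\star}_\infty,\ \log|\mathcal R|,\ \log(1/\beta)\big)\,N^{-a},\qquad a>0 .$$
The case $L=1$ shows that no change of loss can dispense with both the knowledge of $\pi_{\rm data}$ used by $\chi^2$PO and the convexity used by DPO+SFT.

## 4 The algorithm

Our upper bound uses a *Sequential Ensemble for Preference Optimization* (SEPO), a KL-regularized variant of the adversarial scheme SPAC [7].

### 4.1 Creating the chain of models

**Algorithm 1 (SEPO).** Given $T$ and a confidence level $\delta$, set
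$$\iota=\log\frac{2(T+2)|\mathcal R|}{\delta},\qquad T_0=\lceil32/\beta^2\rceil,\qquad\tau_t=\min\{t,T_0\}.$$

1. Run DPO to get $\hat r$. Set $p_1=\pi_{\hat r}$, $w_1=1$ and $\mathcal V=\{r\in\mathcal R:\mathcal L(r)\le\mathcal L(\hat r)+\iota\}$.
2. For $t=1,\dots,T$, draw $N$ fresh unlabeled pairs $X'_n\sim\nu_0$, $A'_n\sim p_t(\cdot|X'_n)$, and train
$$r_t\in\arg\min_{r\in\mathcal V}\ \frac1N\sum_n\Big[f_r(X'_n,A'_n)-\tfrac12f_r(X_n,A^+_n)-\tfrac12f_r(X_n,A^-_n)\Big].$$
With $\alpha_t=2/(\tau_t+1)$, set $p_{t+1}\propto p_t^{1-\alpha_t}\pi_{r_t}^{\alpha_t}$ and $w_{t+1}=w_t(1+1/\tau_t)$.
3. Output the mixture $\pi_{\rm out}=\sum_{t\le T}w_tp_t\big/\sum_{t\le T}w_t$.

Each new member fits the preferences, raises the likelihood of the dataset's responses, and lowers that of the current generations. Its loss uses only policy log-probabilities. The constraint is enforced by ranking violators last, so SEPO is a $(T+1,1,1)$-procedure.

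### 4.2 Theoretical guarantees

**Theorem 4.1.** *With probability at least $1-\delta$, for all policies $\pi$,*
$$J_\beta(\pi)-J_\beta(\pi_{\rm out})\le16\sqrt{\frac{C^\pi\iota}{N}}+\frac{2}{\beta(\tau_T+1)}\,2^{-(T-\tau_T)/T_0}.$$

For ratings, make three changes. Let $\mathcal L$ be the Bernoulli log-loss. Choose $r_t\in\mathcal V$ to maximize the average of $|r-\hat r|$ on the fresh pairs. Set $p_{t+1}\propto p_te^{-|r_t-\hat r|}$ and $w_t=(1-\beta/2)^{-t}$.

**Theorem 4.2.** *With ratings, with probability at least $1-\delta$, for all $\pi$ with $J_\beta(\pi)\ge0$,*
$$J_\beta(\pi)-J_\beta(\pi_{\rm out})\le(6+2\beta T)\sqrt{\frac{3C^\pi\iota}{N}}+\frac{2}{e^{\beta T/2}-1}.$$

The condition $J_\beta(\pi)\ge0$ holds for every comparator at least as good as $\pi_{\rm ref}$.

**On the optimal depth.** One job of size $k$ can simulate $k$ consecutive jobs of size one, by ordering tuples lexicographically. The upper bounds therefore hold for every way of writing $D=kT$.

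Let $\beta$ and $\varepsilon$ be below small absolute constants, and let $L=|\mathcal R|^{o(1)}$.

- For $\varepsilon\ge\beta$, Theorems 3.1(a) and 4.1 give optimal depth $\Theta(1/(\beta\varepsilon))$.
- For $\varepsilon<\beta$, the depth is $\Omega(\beta^{-2})$, by Theorem 3.1(a) at accuracy $16\beta$, and $O(\beta^{-2}\log(2\beta/\varepsilon))$.
- With ratings, it is $\Omega(1/\beta)$ and $O(\beta^{-1}\log(1/\varepsilon))$.
- If $\pi_{\rm data}$ is known, one DPO run followed by post-processing suffices (Appendix B.1).

## 5 Related Work

Song et al. [8] show that DPO and IPO can fail under partial coverage, and conjecture the same for other offline contrastive methods. Huang et al. [2] show that DPO+SFT fails without convexity. These counterexamples concern particular losses, whereas ours cover all losses and their ensembles.

Coste et al. [5] find empirically that reward ensembles reduce over-optimization. Eisenstein et al. [9] find that they do not eliminate it, because members share errors. We borrow the word "herding" from them.

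Pessimism over a confidence set is statistically possible for general classes [6]. SPAC [7] implements it iteratively, building on game-theoretic apprenticeship learning [10], with optimization error of order $T^{-1/2}$. SEPO keeps that design and uses the standard weighted averaging of [11]. Its purpose here is to show that our lower bounds are tight, including the change of regime at depth $\beta^{-2}$.

The closest lower bounds concern parallel boosting [12, 13] and parallel convex optimization [14, 15]. Our weak hints and truncated run follow the coin construction of Lyu, Wu and Yang [13]. Their oracle is an adversarial weak learner, which may withhold better hypotheses. The optimization oracles in [14, 15] give only local information. Our oracle must return the exact optimum of any objective, and Lemma 3.3 supplies the argument for that case. Condition 2 of Lemma 3.4 is the notion of a conditionally identically distributed sequence [16].

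## 6 Conclusions

For general classes, not knowing $\pi_{\rm data}$ costs depth, and a subexponential number of parallel runs cannot replace it.

| Setting | Depth needed for accuracy $\varepsilon$ |
|---|---|
| Known $\pi_{\rm data}$ | $1$ |
| Unknown $\pi_{\rm data}$, ratings | $\widetilde\Theta(1/\beta)$ |
| Unknown $\pi_{\rm data}$, preferences | $\widetilde\Theta\big(1/(\beta(\beta+\varepsilon))\big)$ |

**Structured classes.** Our bounds are worst-case over classes accessed through training. It remains to find the properties of a particular architecture under which independent members suffice.

**Sharper trade-offs.** We leave open the logarithmic gaps above. We also do not know how far Theorem 3.2 extends to larger $\beta$ or to joint training.

**Sampling cost.** We count training runs only. Sampling from the sequence-level products $p_t$ may be expensive, as it is for PEPO's minimum.

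## Appendix A. Analysis of the lower bounds

We write $\Phi$ for the standard normal distribution function. Facts C.1–C.4 are stated in Appendix C.

### A.1 Proof of Lemma 3.3: herding

Let $v$ be the largest value of $F$ with $\mathbb P(F(H)\ge v)\ge\delta$. Then $\mathbb P(F(H)>v)<\delta$. Call a finite set *good* if its $F$-value is at least $v$. Supersets of good sets are good. It suffices to show that $H'$ is good with probability at least $1-\delta$.

*A favorable center is nearby.* Write the center law as that of $\psi(g)$, with $g$ standard Gaussian and $\psi$ $\rho$-Lipschitz. Let $q(c)$ be the probability that a herd of size $M$ with fixed center $c$ is good. The function $q$ is continuous and $\mathbb E\,q(\psi(g))\ge\delta$. Hence the closed set $E=\{g:q(\psi(g))\ge\delta/2\}$ has probability at least $\delta/2$.

Put $u=\sqrt{2\ell}$, so that $\Phi(-u)\le\delta/4$. By Fact C.1, $g$ lies within distance $2u$ of $E$ with probability at least $1-\delta/4$. With that probability, the center $c$ of $H'$ lies within $b=2\rho u$ of a point $c_0$ with $q(c_0)\ge\delta/2$. Fix such $c$ and $c_0$.

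*Noise around $c$ contains noise around $c_0$.* Put $s=\sqrt{2(\log M+\ell)}$ and
$$S=\{y:(y-c_0)\cdot(c_0-c)\le s\|c_0-c\|\}.$$
The law $\mathcal N(c_0,I)$ gives $S^c$ mass at most $e^{-s^2/2}=\delta/(4M)$. Let $Q$ be this law conditioned on $S$. Then $M$ independent draws from $Q$ form a good set with probability at least $q(c_0)-\delta/4\ge\delta/4$.

On $S$,
$$\frac{d\mathcal N(c_0,I)}{d\mathcal N(c,I)}(y)=\exp\Big((y-c_0)\cdot(c_0-c)+\tfrac12\|c_0-c\|^2\Big)\le\Lambda:=e^{sb+b^2/2}.$$
So $Q\le2\Lambda\,\mathcal N(c,I)$. Equivalently, $\mathcal N(c,I)$ is a mixture in which $Q$ has weight $1/(2\Lambda)$.

*The large herd contains many attempts.* Generate the members of $H'$ from this mixture, and put $B=\lceil4\ell/\delta\rceil\le5\ell/\delta$. We have
$$M'\ge5\ell e^{(s+b)^2/2}=5\ell\cdot4\Lambda M/\delta\ge4\Lambda MB .$$
The number of members drawn from $Q$ is therefore binomial with mean at least $2MB$. By Chernoff's bound, it is below $MB$ with probability at most $e^{-B/4}\le\delta/4$.

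Otherwise $H'$ contains $B$ independent blocks of $M$ draws from $Q$. No block is good with probability at most $(1-\delta/4)^B\le\delta/4$. The three failure probabilities sum to less than $\delta$. ∎

### A.2 Proof of Lemma 3.4: one herd per unit of depth

*Size.* Let $z_t=\sqrt{\log M_t+\ell}\ge\sqrt\ell$. Since $\ell\ge4$, we have $\log(6\ell)\le\ell$, and so
$$z_t^2\le2\ell+\big(z_{t+1}+2\rho\sqrt\ell\big)^2\le\big(z_{t+1}+(2\rho+1)\sqrt\ell\big)^2 .$$
For $\rho\ge1$ this gives $z_1\le(1+(2\rho+1)D)\sqrt\ell\le4\rho D\sqrt\ell$. Also $M_t\ge2M_{t+1}$, so $\log|\mathcal R|\le\log(2M_1)\le z_1^2$.

*Agreement.* Call a job of the truncated run *bad* if its answer over $\mathcal R$ differs from its truncated answer. If no job is bad, the runs coincide by induction on rounds.

Fix a job in round $j$ of the truncated run, and let $m=(j-1)k$. This job is determined by the data, the seed and $H_1,\dots,H_m$. It ranks the finitely many $k$-tuples of functions with values in the range of $R$.

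*Case 1.* Suppose the $\mathcal R_i$ are disjoint and the job is bad. Its answer over $\mathcal R$ has an entry in some $\mathcal R_s$ with $s>m+k$. It has only $k$ entries, so it has none in some $\mathcal R_t$ with $m<t\le m+k$.

Put $W=\bigcup_{i\ne s,t}\mathcal R_i$, and let $F(S)$ be minus the rank of the first tuple in $(W\cup R(S))^k$. The answer lies in $(W\cup\mathcal R_s)^k$ but not in $(W\cup\mathcal R_t)^k$. Hence $F(H_s)>F(H_t)$.

Now fix $(s,t)$. Condition on the variable in the hypothesis, the seed, and all herds other than $s$ and $t$. This fixes $F$. The two remaining centers have the same $\rho$-regular law, and $M_t\ge G(M_s)$. By Lemma 3.3, $\mathbb P(F(H_s)>F(H_t))\le2\delta$.

*Case 2.* Let $F(S)$ be minus the rank of the first function in $R(S)$. A bad job has $F(H_s)>F(H_j)$ for some $s>j$. Condition on the data, the seed, and the centers and members of the herds before $j$. Lemma 3.3 allows any coupling, so it again gives the bound $2\delta$.

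There are at most $TL$ jobs and $kD$ index pairs per job. The union bound gives $2\delta LD^2=1/8$. ∎

### A.3 Proof of Theorem 3.1

We draw a random instance on which the procedure fails with probability at least $1/2$. By averaging, some fixed instance has the same property.

*Construction.* In part (c), set $\varepsilon=1/16$. In all parts take $|\mathcal A|=K=\lfloor e^{\varepsilon/\beta}\rfloor$, with $\pi_{\rm ref}$ and $\nu_0$ uniform. Terms marked $o(1)$ vanish as $|\mathcal X|\to\infty$, uniformly over procedures.

Draw independent uniform responses $a^\star(x)$, and let $\pi_{\rm data}(\cdot|x)$ be the point mass at $a^\star(x)$. With i.i.d. standard normals $g_t(x,a)$, set
$$c_t(x,a)=\begin{cases}\rho\,\varphi(g_t(x,a))&\text{if }a=a^\star(x),\\ \rho\,g_t(x,a)&\text{otherwise,}\end{cases}\qquad R(y)=\mathbf 1\{y>0\}.$$
The scale $\rho$ and the 1-Lipschitz map $\varphi$ are given in the table. For independent standard normals $g,\xi$, define
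$$\kappa=\mathrm{KL}\big(\mathrm{law}(\varphi(g)),\mathcal N(0,1)\big),\qquad\Delta=\mathbb P(\rho\varphi(g)+\xi>0)-\tfrac12 .$$

| Part | $\varphi(g)$ | $\rho$ | $\kappa$ | Lower bound on $\Delta$ |
|---|---|---|---|---|
| (a) | $g+16\varepsilon$ | $1$ | $128\varepsilon^2$ | $0.26\cdot16\varepsilon$ |
| (b) | $1+\lvert g\rvert$ | $16\varepsilon$ | $<2$ | $16\varepsilon/3$ |
| (c) | $1+\lvert g\rvert$ | $\sqrt{2\log(16N)}$ | $<2$ | $\frac12-\frac1{32N}$ |

In (a), $\Delta=\Phi(16\varepsilon/\sqrt2)-\frac12$. In (b) and (c), $\kappa=\log2+\frac12+\sqrt{2/\pi}$ and $\Delta\ge\Phi(\rho)-\frac12$. The last column follows from concavity of $\Phi$ on $[0,1]$ and Fact C.3.

In each part the hypotheses give $\varepsilon/\beta\ge\max\{16,16D\kappa\}$. Therefore
$$\log K\ge\varepsilon/\beta-\log2\ge8(D\kappa+\log2).\tag{1}$$
The bounds on $|\mathcal R|$ follow from Lemma 3.4 in (a) and (c), and from $|\mathcal R|\le G(1)+1$ in (b).

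*Reduction to the truncated run.* The dataset consists of the triples $(X_n,a^\star(X_n),a^\star(X_n))$. In (c), replace every revealed reward by 1. This changes the input with probability at most $1/32$.

Given $a^\star$ and the prompts, the centers are i.i.d. and $\rho$-regular, so case 1 of Lemma 3.4 applies. On coordinates with $a\ne a^\star(x)$, two members of different herds round to independent fair bits. The herd sizes do not depend on $|\mathcal X|$, so the $\mathcal R_t$ are disjoint with probability $1-o(1)$.

Let $\bar\pi$ be the output of the truncated run. We have shown that
$$\mathbb P(\pi_{\rm out}\ne\bar\pi)\le\tfrac18+\tfrac1{32}+o(1).$$

*The truncated run cannot find $a^\star$.* Fix a prompt $x$ outside the dataset. Condition on the data, the seed, all noise vectors and all variables at other prompts. Then $\bar\pi(\cdot|x)$ depends on $a^\star(x)$ only through $(c_t(x,\cdot))_{t\le D}$.

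For each value of $a^\star(x)$, this array has KL divergence $D\kappa$ from an array of i.i.d. $\mathcal N(0,\rho^2)$ entries. By Fact C.2 and (1), the hit rate
$$h=|\mathcal X|^{-1}\sum_x\bar\pi(a^\star(x)|x)$$
has mean at most $\frac18+N/|\mathcal X|$. Markov's inequality gives $\mathbb P(h>\frac12)\le\frac14+o(1)$.

*Conclusion.* Given $a^\star$ and $\bar\pi$, the entries of $r^\star$ are independent, with means $\frac12+\Delta\mathbf 1\{a=a^\star(x)\}$. Thus $\langle\pi_{\rm data}-\bar\pi,r^\star\rangle$ has conditional mean $\Delta(1-h)$ and variance at most $1/|\mathcal X|$. Also $\beta\,\mathrm{KL}(\pi_{\rm data},\pi_{\rm ref})=\beta\log K\le\varepsilon$.

By Chebyshev's inequality, with probability at least $\frac{19}{32}-o(1)$,
$$J_\beta(\pi_{\rm data})-J_\beta(\pi_{\rm out})\ge0.49\Delta-\varepsilon .$$
This is at least $\varepsilon$ in (a) and (b), and at least $\frac18$ in (c). ∎

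### A.4 Proof of Theorem 3.2

Again we draw a random instance, with $\nu_0$ and $\pi_{\rm ref}$ uniform and $K=|\mathcal A|$. Here $o(1)$ refers to taking $|\mathcal X|$ large and then $K$ large. Set
$$q=\frac{2^{-T-1}}{T+1},\qquad\theta=\sqrt{2\lambda},\qquad\gamma=\frac1{8\sqrt N},\qquad C=2e(T+1).$$
Then $e^{-\lambda}=q/(64N)$ and $\beta\lambda\le\gamma\le\frac18$.

*Types.* Define two laws on vectors $u\in\{-1,0,1\}^{T+1}$.

- Under $P$, given $u_1,\dots,u_{t-1}$, the entry $u_t$ equals $-1$ with probability $\frac12$. It equals $1$ with probability $q2^{t-1}$ if no earlier entry is $-1$, and with probability zero otherwise. The remaining mass is on $0$.
- Under $Q$, the entries are i.i.d., equal to $1$ with probability $\frac1{T+1}$ and to $0$ otherwise.

For every $s\ge t$,
$$P(u_s=-1\mid u_{<t})=\tfrac12,\qquad P(u_s=1\mid u_{<t})=q2^{t-1}\,\mathbf 1\{u_j\ne-1\text{ for all }j<t\}.\tag{2}$$
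Indeed, the $s-t$ intermediate entries avoid $-1$ with probability $2^{-(s-t)}$. In particular $P(u_{T+1}=1)=q$.

We have $Q\ll P$. Put $w=Q/P$. Under $P(\cdot\mid u_{T+1}=1)$, the first $T$ entries are independent and $\{0,1\}$-valued, and $u_t=1$ has probability $q2^t\le\frac1{T+1}$. This conditional law is therefore at most $(T+1)(1+1/T)^TQ\le e(T+1)Q$. Hence, $P$-almost surely,
$$w(u)\ge\frac2{qC}\quad\text{whenever }u_{T+1}=1.\tag{3}$$

*Rewards.* Give each pair $(x,a)$ an independent type $u(x,a)\sim P$. With i.i.d. uniform variables $U_t(x,a)$ on $[0,1]$, set
$$c_t(x,a)=2\theta\,u_t(x,a)\,U_t(x,a),\qquad R(y)=\begin{cases}0&y<-\theta,\\1-\gamma&|y|\le\theta,\\1&y>\theta.\end{cases}$$
By symmetry, $r^\star(x,a)=1$ has probability $\frac12$ given $u_{T+1}=1$. Likewise $r^\star(x,a)=0$ has probability $\frac12$ given $u_{T+1}=-1$.

Let $Z=\mathbb E\,e^{r^\star(x,a)/\beta}\ge\frac q2e^{1/\beta}$. By the law of large numbers, in probability,
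$$J_\beta(\pi^\star)=\frac\beta{|\mathcal X|}\sum_x\log\Big(\frac1K\sum_ae^{r^\star(x,a)/\beta}\Big)\longrightarrow\beta\log Z\ge1-\beta\lambda\ge\tfrac78.\tag{4}$$

*The data distribution.* Let $\mu(a|x)\propto w(u(x,a))$, taking $\mu(\cdot|x)$ uniform if all weights vanish. Define
$$\pi_{\rm data}(\cdot|x)\propto\max\{\mu(\cdot|x),\ \pi^\star(\cdot|x)/C\}.$$
The normalizer is $1+m(x)$, where $m(x)=\sum_a(\pi^\star(a|x)/C-\mu(a|x))_+\le1/C$. So every realization satisfies
$$C^{\pi^\star}_\infty\le C+1\le6(T+1).$$
The total variation distance between $\pi_{\rm data}(\cdot|x)$ and $\mu(\cdot|x)$ is at most $m(x)$. By the law of large numbers and bounded convergence,
$$\mathbb E\,m(x)\longrightarrow\mathbb E\Big(\frac{e^{r^\star/\beta}}{CZ}-w(u)\Big)_+\le\frac2{qC}\big(\Phi(-\theta)+e^{-\gamma/\beta}\big)\le\frac1{160N}.$$
For the first inequality, (3) makes the integrand vanish when $u_{T+1}=1$. In the other cases $r^\star\le1-\gamma$, except with probability at most $\Phi(-\theta)$.

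*An idealized experiment.* We modify the joint law of the herds and the dataset in three stages.

1. Draw responses from $\mu$. This costs at most $\frac1{80}+o(1)$ in total variation.
2. Replace the preference labels by fair coins. Sampled responses have $u_{T+1}\ne-1$, outside an event of probability $o(1)$. So they all have reward in $\{1-\gamma,1\}$, except with probability $2N\Phi(-\theta)+o(1)\le\frac1{32}+o(1)$. For such a pair, the KL divergence of a fair coin from the label law is at most $\log\cosh(\gamma/2)\le\gamma^2/8$. Pinsker's inequality bounds the remaining cost by $\gamma\sqrt N/4=\frac1{32}$.
3. Draw $N$ distinct uniform prompts, and two distinct uniform responses for each. Give these $2N$ coordinates independent types from $Q$, and all other coordinates independent types from $P$.

The third stage costs $o(1)$. Repeated prompts have probability $o(1)$. At each sampled prompt, the density of the old law relative to the new one is $(1-1/K)/\bar w^2$ on the support of the new one, where $\bar w=K^{-1}\sum_aw(u(x,a))$. This ratio tends to 1 in probability under the new law.

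The total cost is less than $\frac18$.

*Applying Lemma 3.4.* Work in the idealized experiment, and condition on $\mathcal D$ and $c_1,\dots,c_{t-1}$. These centers determine the earlier type entries almost surely. By (2) and the independence of entries under $Q$, all $c_s$ with $s\ge t$ have the same product law.

Each coordinate of that law is the image of a standard normal $g$ under
$$g\mapsto2\theta\Big[\big(1-\Phi(-g)/p\big)_+-\big(1-2\Phi(g)\big)_+\Big],$$
where $p\in[q,\frac12]$ is the conditional probability of type $1$. The first term is omitted when that probability is zero. The second is omitted on dataset coordinates.

The two terms vary on disjoint half-lines. The second has slope at most 1 in absolute value. By Fact C.3, the first has slope at most $1+\sqrt{2\log(1/q)}\le1+\theta$. The law is thus $\rho$-regular with $\rho=8\lambda\ge2\theta(1+\theta)$.

Case 2 of Lemma 3.4 now gives the stated bound on $|\mathcal R|$. It also shows that $\pi_{\rm out}$ equals the truncated output $\bar\pi$ with probability at least $\frac78$.

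*Conclusion.* Condition on the data, the seed, and the centers and members of the first $T$ herds. This fixes $\bar\pi$, and the entries of $r^\star$ are independent. By (2), each entry outside the dataset is zero with probability at least $\frac14$. Chebyshev's inequality gives
$$J_\beta(\bar\pi)\le\langle\bar\pi,r^\star\rangle\le0.76$$
with probability $1-o(1)$. Return to the original experiment and use (4). The gap is at least $\frac1{10}$ with probability at least $\frac34-o(1)$. Averaging fixes an instance. ∎

## Appendix B. Analysis of SEPO

### B.1 Estimation error

Write $\tilde r(x,a)=r(x,a)-\sum_b\pi_{\rm data}(b|x)r(x,b)$. Let $d(r)$ be one minus the expected Bhattacharyya coefficient between the label laws under $r$ and $r^\star$. Then
$$\mathbb E\,e^{\mathcal L(r^\star)-\mathcal L(r)}\le1,\qquad\mathbb E\,e^{(\mathcal L(r^\star)-\mathcal L(r))/2}\le e^{-Nd(r)}.$$
By Markov's inequality, outside an event of probability $2|\mathcal R|e^{-\iota}$, all $r\in\mathcal R$ satisfy
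$$\mathcal L(r^\star)\le\mathcal L(r)+\iota,\qquad Nd(r)\le\iota+\tfrac12\big(\mathcal L(r)-\mathcal L(r^\star)\big).$$
Hence $r^\star\in\mathcal V$, and $d(r)\le3\iota/(2N)$ on $\mathcal V$.

For Bernoulli laws with means $p,p'$, one minus the Bhattacharyya coefficient is at least $(p-p')^2/2$. With preferences this gives $d(r)\ge\sigma'(1)^2\langle\pi_{\rm data},(\tilde r-\tilde r^\star)^2\rangle$, where $\sigma'(1)^2>0.038$. With ratings it gives $d(r)\ge\frac12\langle\pi_{\rm data},(r-r^\star)^2\rangle$. By Cauchy–Schwarz, for all $\pi$ and all $r\in\mathcal V$,
$$\langle\pi,|\tilde r-\tilde r^\star|\rangle\le\zeta_\pi:=\sqrt{40C^\pi\iota/N}\qquad\text{(preferences)},\tag{5}$$
$$\langle\pi,|r-r^\star|\rangle\le\zeta'_\pi:=\sqrt{3C^\pi\iota/N}\qquad\text{(ratings)}.\tag{6}$$

If $\pi_{\rm data}$ is known, one can maximize $\langle p,\hat r\rangle-\beta\,\mathrm{KL}(p,\pi_{\rm ref})-\zeta_p$ over all policies $p$. By (5), the maximizer is within $2\zeta_\pi$ of every $\pi$. This is the depth-one procedure mentioned in Section 4, a form of the $\chi^2$ regularization of [2].

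We also use the following identity. It holds for any function $h$, by the formula for $\pi_h$:
$$J_\beta(\pi)-J_\beta(\pi_h)=\langle\pi-\pi_h,r^\star-h\rangle-\beta\,\mathrm{KL}(\pi,\pi_h).\tag{7}$$

### B.2 Proof of Theorem 4.1

Apply Hoeffding's inequality, for every $r\in\mathcal R$, to the dataset average of $f_r$ and to each of the $T$ fresh averages. Outside an event of probability $2(T+1)|\mathcal R|e^{-\iota}$, all deviations are at most $\sqrt{2\iota/N}$. Together with B.1, the failure probability is at most $\delta$.

The population objective in round $t$ is $\langle p_t,\tilde r\rangle$. Since $r^\star\in\mathcal V$,
$$\langle p_t,\tilde r_t-\tilde r^\star\rangle\le4\sqrt{2\iota/N}.$$
We have $p_t=\pi_{h_t}$, where $h_1=\hat r$ and $h_{t+1}=(1-\alpha_t)h_t+\alpha_tr_t$. Each $h_t$ lies in the convex hull of $\mathcal V$. Fix $\pi$, and put $g_t=r_t-h_t$, $K_t=\mathrm{KL}(\pi,p_t)$ and $\eta_t=\alpha_t/\beta$. By (5) and (7),
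$$J_\beta(\pi)-J_\beta(p_t)\le\zeta_\pi+4\sqrt{2\iota/N}+\Gamma_t,\qquad\Gamma_t:=\langle\pi-p_t,g_t\rangle-\beta K_t.\tag{8}$$
The update is $p_{t+1}\propto p_te^{\eta_tg_t}$. Therefore $K_{t+1}=K_t-\eta_t\langle\pi-p_t,g_t\rangle+\Lambda_t$, where
$$\Lambda_t=\mathbb E_x\log\mathbb E_{p_t(\cdot|x)}\exp\big(\eta_t(g_t-\mathbb E_{p_t(\cdot|x)}g_t)\big).$$
Rearranging,
$$\Gamma_t=\tfrac\beta2\big[(\tau_t-1)K_t-(\tau_t+1)K_{t+1}\big]+\Lambda_t/\eta_t .$$

*Rounds $t\le T_0$.* Since $|g_t|\le1$, Hoeffding's lemma gives $\Lambda_t/\eta_t\le\eta_t/2=1/(\beta(t+1))$.

*Rounds $t>T_0$.* Now $\eta_t\le\beta/16$. Using $e^z\le1+z+z^2$ for $z\le1$, we get $\Lambda_t\le\eta_t^2\langle p_t,\tilde g_t^2\rangle$. Apply Fact C.4 to $\tilde g_t^2/4\in[0,1]$. Since $\tilde g_t^2\le2|\tilde g_t|$, and (5) gives $\langle\pi,|\tilde g_t|\rangle\le2\zeta_\pi$, we obtain $\langle p_t,\tilde g_t^2\rangle\le8\zeta_\pi+8K_t$. Hence $\Lambda_t/\eta_t\le\zeta_\pi/2+\beta K_t/2$.

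With $\tau_0=0$, both cases yield
$$\Gamma_t\le\tfrac\beta2\big[\tau_{t-1}K_t-(\tau_t+1)K_{t+1}\big]+\frac{\mathbf 1\{t\le T_0\}}{\beta(t+1)}+\frac{\zeta_\pi}2 .$$
Multiply by $w_t$ and sum. The bracketed terms telescope to a nonpositive number, because $w_{t+1}\tau_t=w_t(\tau_t+1)$. Since $w_t=t$ for $t\le T_0$, the middle terms sum to at most $\tau_T/\beta$. Summing the geometric tail of the weights gives
$$\sum_{t\le T}w_t\ge\frac{\tau_T(\tau_T+1)}2\,(1+1/T_0)^{T-\tau_T}\ge\frac{\tau_T(\tau_T+1)}2\,2^{(T-\tau_T)/T_0}.$$
The theorem follows from (8), concavity of $J_\beta$, and $\frac32\sqrt{40}+4\sqrt2<16$. ∎

### B.3 Proof of Theorem 4.2

Put $\phi_t=|r_t-\hat r|$, $\zeta=\zeta'_\pi$ and $K_t=\mathrm{KL}(\pi,p_t)$. By (6), $\langle\pi,\phi_t\rangle\le2\zeta$. Hoeffding's inequality, with the same union bound as above, gives
$$\langle p_t,|r^\star-\hat r|\rangle\le\langle p_t,\phi_t\rangle+\sqrt{2\iota/N}\le\langle p_t,\phi_t\rangle+\zeta .$$
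Apply (7) with $h=\hat r-\beta\sum_{s<t}\phi_s$, for which $\pi_h=p_t$:
$$J_\beta(\pi)-J_\beta(p_t)\le\langle p_t,\phi_t\rangle+(2+2\beta T)\zeta-\beta K_t .$$
Since $e^{-z}\le1-z/2$ on $[0,1]$, the update satisfies $K_{t+1}\le K_t+2\zeta-\frac12\langle p_t,\phi_t\rangle$. Thus
$$J_\beta(\pi)-J_\beta(p_t)\le(2-\beta)K_t-2K_{t+1}+(6+2\beta T)\zeta .$$
With weights $w_t=(1-\beta/2)^{-t}$, the KL terms telescope to at most $2K_1$. The weights sum to at least $\frac2\beta(e^{\beta T/2}-1)$. Finally, $J_\beta(\pi)\ge0$ implies $\beta K_1\le1+\beta\,\mathrm{KL}(\pi,\pi_{\rm ref})\le2$. Concavity of $J_\beta$ completes the proof. ∎

## Appendix C. Technical Results

**Fact C.1 (Gaussian isoperimetry [17]).** If a closed set has standard Gaussian measure at least $\Phi(a)$, then the set of points within Euclidean distance $t$ of it has measure at least $\Phi(a+t)$.

**Fact C.2 (Fano's inequality).** Let $a$ be uniform on $K\ge2$ points, and let an observation have law $P_a$ given $a$. For any law $P_0$, every randomized guess of $a$ is correct with probability at most
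$$\frac{\max_a\mathrm{KL}(P_a,P_0)+\log2}{\log K}.$$

**Fact C.3 (Gaussian tails).** For $h\ge0$, we have $\Phi(-h)\le\frac12e^{-h^2/2}$ and $\Phi'(h)/\Phi(-h)\le h+1$.

**Fact C.4 (Change of measure).** For policies $p,\pi$ and a function $\phi$ with values in $[0,1]$,
$$\langle p,\phi\rangle\le2\langle\pi,\phi\rangle+2\,\mathrm{KL}(\pi,p).$$

*Proof.* The Donsker–Varadhan inequality and $e^{-z}\le1-z/2$ on $[0,1]$ give
$$-\langle\pi,\phi\rangle\le\mathrm{KL}(\pi,p)+\mathbb E_x\log\mathbb E_{p(\cdot|x)}e^{-\phi}\le\mathrm{KL}(\pi,p)-\tfrac12\langle p,\phi\rangle .\qquad∎$$
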